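\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{One Potential Suffices: A Short Proof of the BREAD Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak model rarely earns a reward on a long task, but it can make progress by branching from an expert's solution. Zhang et al.\ proved this for their algorithm BREAD in a random walk model. If the expert covers distance $K$ in $T$ jumps of size at most $cK/T$, then trace length $5c^2K^2/T$ and $t$ rollouts per round give success with probability at least $1-Te^{-t}$. Their argument quotes a hitting-time inequality whose standard derivation combines the reflection principle with a sharp binomial estimate. We give a self-contained proof, with the same constants, that needs neither tool. It follows one classical trigonometric potential, whose expectation is multiplied by a fixed factor at each step, and bounds the result using $\tan\theta\ge\theta$.
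\end{abstract}

\section{Introduction}

Reinforcement learning (RL) has little to work with when almost every rollout fails. BREAD \cite{bread} addresses this for small language models by starting rollouts partway through an expert trace. The main theorem of that paper \cite[Theorem 1]{bread} treats a student that moves as a symmetric random walk. It shows that the student can assemble a short solution by working backward along the expert trace and stitching its successful attempts together.

The stitching is easy to analyze. The substance of the theorem is that a walk advances a distance $a$ within $5a^2$ steps with probability at least $1-1/e$. This estimate has little slack, and \cite{bread} obtains it by citing a sharp inequality from random walk theory. Here we prove it directly in a few lines.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}[leftmargin=*]
\item \textbf{A simpler proof:} We derive the full guarantee from one potential function and a union bound. The proof uses conditioning on a single step and elementary calculus. It cites no result about random walks and counts no paths.
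\item \textbf{An explicit storage rule:} The proof in \cite{bread} tacitly stores a short rollout in each round. We state this convention and show by example that it cannot simply be omitted.
\end{itemize}

Section~\ref{sec:main} presents the idea and the theorem, and Section~\ref{sec:compare} compares the two proofs. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and limitations. Appendix~\ref{app:proof} contains the complete proof.

\section{Proposed Approach: A Sine Potential}\label{sec:main}

\subsection{Insights into the Failure Probability of a Rollout}

\noindent\textbf{The difficulty:} Let $y$ be the distance from the student to its target, held at $0$ once the target is reached. A rollout fails if $y>0$ when time runs out. The indicator $\mathbf 1\{y>0\}$ is awkward to track, because its expected change depends on the chance that the student is next to the target.

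\smallskip
\noindent\textbf{The potential:} We instead track
\begin{equation}\label{eq:V}
V_\theta(y)=\frac{\sin(y\theta)}{\tan\theta},\qquad 0<\theta<\frac{\pi}{2}.
\end{equation}
Wherever the student is, one step multiplies the expectation of $V_\theta$ by $\cos\theta$. For even $y$, the average of $V_\theta(y)$ over $\theta$ is exactly the failure indicator. Since $V_\theta(a)\le a$, the chance of failing from distance $a$ after $n=5a^2$ steps is at most $a$ times the average of $\cos^n\theta$. We never need the distribution of the student's position.

\subsection{The Guarantee for a Random Walk Student}\label{sec:formal}

\noindent\textbf{Setting:} We use the model of \cite[Section 2.2]{bread}. The expert trace is a sequence of integers $0=x_0<x_1<\dots<x_T=K$ whose jumps are at most $cK/T$, where $c\ge1$. (The lower bound on the jumps assumed there is not needed.) The student moves on $\mathbb Z$ by independent uniform $\pm1$ steps. The length $|S|$ of a trace $S$ is its number of steps. A trace is successful if it reaches $K$ within $L$ steps.

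\smallskip
\noindent\textbf{Algorithm:} The variant of BREAD analyzed in \cite{bread} starts from the one-point trace $S_0=(K)$. Round $\tau=1,\dots,T$ proceeds as follows.
\begin{itemize}[leftmargin=*]
\item Follow the expert up to $x_{T-\tau}$ and launch $t$ independent student rollouts from there.
\item Stop each rollout when it meets a state of $S_{\tau-1}$, and append the part of $S_{\tau-1}$ that follows this state. If the state occurs more than once, any occurrence may be used.
\item Abandon an attempt if its total length, including the expert prefix, would exceed $L$. Store one successful attempt, from $x_{T-\tau}$ onward, as $S_\tau$.
\end{itemize}

\noindent\textbf{Storage rule:} Call a rollout \emph{short} if it meets $S_{\tau-1}$ within $L/T$ steps. The induction hypothesis in the proof of \cite[Theorem 1]{bread} takes the stored rollouts to be short. We allow any rule with the following weaker property:
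\begin{equation}\label{eq:rule}
\text{if some successful rollout of round $\tau$ is short, then } |S_\tau|\le |S_{\tau-1}|+L/T.
\end{equation}
This holds if short rollouts are given priority. It also holds if the shortest stitched trace is stored.

\begin{theorem}[BREAD guarantee, {\cite[Theorem 1]{bread}}]\label{thm:main}
If $L\ge 5c^2K^2/T$, then with probability at least $1-Te^{-t}$ every round produces its trace $S_\tau$ within the length limit $L$. In particular, $S_T$ is then a student trace from $0$ to $K$ of length at most $L$.
\end{theorem}

Two comments concern the storage rule; both are proved in Appendix~\ref{app:rule}. First, some such rule is necessary. If the algorithm is read as storing its first success, however long, the stated probability bound is false. Second, if the shortest stitched trace is stored, the hypothesis can be relaxed to $L\ge5cK^2/T$.

\section{Comparison with the Existing Proof}\label{sec:compare}

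\noindent\textbf{Every proof needs a nearly sharp estimate.} For $T=t=c=1$ and $L=5K^2$, Theorem~\ref{thm:main} says that a walk misses $K$ for $5K^2$ steps with probability at most $1/e\approx0.368$. As $K\to\infty$, this probability tends to $\Prob(|Z|\le1/\sqrt5)\approx0.345$, where $Z$ is standard normal \cite[Corollary 2.4]{dw}. A bound with the right order and a loose constant therefore does not recover the theorem.

\smallskip
\noindent\textbf{The potential replaces three steps.} Lemma 2 of \cite{bread}, quoted there from \cite{feller}, bounds the chance that a walk $X$ misses level $a$ for $n$ steps by $0.8\,a/\sqrt n$. Its standard derivation runs as follows.
\begin{enumerate}[leftmargin=*]
\item Reflect paths at their first visit to $a$, to show that this chance equals $\Prob(-a<X_n\le a)$.
\item Count the reachable points in this window and bound the mass of each by the largest binomial probability.
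\item Prove that $2^{-n}\binom{n}{\lfloor n/2\rfloor}\le\sqrt{2/(\pi n)}$ for all even and odd $n$, by Wallis's product or by Stirling's formula with error bounds.
\end{enumerate}
Our proof has none of these steps. The barrier is handled by the equation $V_\theta(0)=0$, and the constant comes from the single line \eqref{eq:chain} below. The stitching argument is that of \cite{bread}, arranged to be deterministic on one event.

\section{Related Work}\label{sec:related}

\noindent\textbf{Learning backward from a demonstration.} The model, the algorithm, Theorem~\ref{thm:main} and the allocation of $L/T$ steps to each round are due to Zhang et al.\ \cite{bread}. Theirs is the only earlier proof of the theorem that we know. Moving the starting state backward along a demonstration was proposed by Salimans and Chen \cite{salimans} and by Resnick et al.\ \cite{backplay}. The latter also analyze sample complexity through first-passage times, in a different model.

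\smallskip
\noindent\textbf{Classical random walk methods.} The reflection approach is presented by Feller \cite[Chapter III]{feller} and, recently, by Denisov and Wachtel \cite[Section 2]{dw}. Our ingredients are classical as well. Sines are the eigenfunctions of the absorbed walk, and they underlie the trigonometric formulas for gambler's ruin that go back to Lagrange \cite[Section XIV.5]{feller}. Identity \eqref{eq:average} is a form of the Dirichlet kernel integral. Fourier analysis of hitting times has been developed for far more general walks, for example by Uchiyama \cite{uchiyama}. We claim neither these tools nor the hitting estimate as new. Our contribution is their use in a short, complete proof of Theorem~\ref{thm:main}.

\section{Discussion and Limitations}\label{sec:discussion}

The BREAD guarantee follows from one potential and a union bound. The original argument is already brief once its quoted inequality is granted, so the saving lies in the work behind that inequality. Like the original, our proof concerns the memorizing variant of BREAD with a symmetric nearest-neighbor student. It gives no guarantee for the policy-gradient algorithm used to train language models.

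\appendix
\section{Proofs for Section~\ref{sec:formal}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We begin with a single rollout.

\begin{lemma}[One rollout]\label{lem:one}
A symmetric $\pm1$ random walk started at integer distance $a\ge1$ from a target misses it for $5a^2$ steps with probability less than $1/e$.
\end{lemma}

\begin{proof}
Put $n=5a^2$. Let $Y_k$ be the distance to the target after $k$ steps, held at $0$ once the target is reached. Since $a+n$ is even, $Y_n$ is a nonnegative even integer.

The potential \eqref{eq:V} satisfies $V_\theta(0)=0$ and, by the addition formulas,
\begin{align}
\tfrac12\big(V_\theta(y+1)+V_\theta(y-1)\big)&=\cos\theta\cdot V_\theta(y),\label{eq:step}\\
V_\theta(y+2)-V_\theta(y)&=\cos(y\theta)+\cos((y+2)\theta).\label{eq:diff}
\end{align}
By \eqref{eq:step}, $\E[V_\theta(Y_{k+1})\mid Y_k]=\cos\theta\cdot V_\theta(Y_k)$; when $Y_k=0$, both sides vanish. Hence $\E V_\theta(Y_n)=V_\theta(a)\cos^n\theta$. The integral of \eqref{eq:diff} over $(0,\pi/2)$ is $\pi/2$ for $y=0$ and is $0$ for $y=2,4,\dots$. Therefore
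\begin{equation}\label{eq:average}
\frac2\pi\int_0^{\pi/2}V_\theta(y)\,d\theta=\mathbf 1\{y>0\}\qquad\text{for }y=0,2,4,\dots.
\end{equation}
The inequality $\tan\theta\ge\theta$ gives $V_\theta(a)\le a\theta/\tan\theta\le a$. Integrating the same inequality gives $-\log\cos\theta\ge\theta^2/2$. Now put $y=Y_n$ in \eqref{eq:average} and take the expectation, which is a finite sum:
\begin{equation}\label{eq:chain}
\Prob(Y_n>0)=\frac2\pi\int_0^{\pi/2}V_\theta(a)\cos^n\theta\,d\theta
\le\frac{2a}\pi\int_0^\infty e^{-n\theta^2/2}\,d\theta
=\sqrt{\frac{2}{5\pi}}.
\end{equation}
This is less than $1/e$ because $5\pi/2>7.5>e^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_\tau=x_{T-\tau+1}-x_{T-\tau}$. The hypotheses give $1\le5a_\tau^2\le 5c^2K^2/T^2\le L/T$. Draw the $Tt$ independent walks in advance, without stopping them, so that each rollout is an initial segment of its walk. Let $G$ be the event that, for every $\tau$, some walk of round $\tau$ reaches $x_{T-\tau+1}$ within $5a_\tau^2$ steps. Lemma~\ref{lem:one}, independence and a union bound give $\Prob(G)\ge1-Te^{-t}$.

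Assume that $G$ occurs and that $S_{\tau-1}$ has been built with $|S_{\tau-1}|\le(\tau-1)L/T$, as is the case for $\tau=1$. The trace $S_{\tau-1}$ begins at $x_{T-\tau+1}$, so round $\tau$ has a short rollout. With the expert prefix and the replayed part, its total length is at most
\[
(T-\tau)+L/T+(\tau-1)L/T\le L,
\]
since $L/T\ge1$. The round therefore succeeds, and \eqref{eq:rule} gives $|S_\tau|\le\tau L/T$. By induction, all $T$ rounds succeed. The trace $S_T$ leads from $0$ to $K$ in at most $L$ steps, all generated by the student.
\end{proof}

\subsection{Proofs of the Comments on the Storage Rule}\label{app:rule}

Neither comment is used in the proof above.

\smallskip
\noindent\textbf{Storing the first success:} Take the expert trace $(0,3,6)$, so that $K=6$, $T=2$ and $c=1$, and let $L=5c^2K^2/T=90$. With probability $2^{-89}$, the first rollout of round $1$ moves $3\to4\to5$, makes $43$ round trips $5\to4\to5$, and then moves to $6$. It has $89$ steps, or $90$ with the prefix, so it is successful and is stored. A rollout of round $2$ can first meet this trace only at state $3$. It needs at least $3$ steps to get there and must then replay all $89$, which exceeds $L$. The algorithm thus fails with probability at least $2^{-89}$ for every $t$. This is larger than $Te^{-t}$ once $t\ge63$.

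\smallskip
\noindent\textbf{Storing the shortest trace:} Suppose only that $L\ge5cK^2/T$. Since $\sum_i a_i=K$ and $a_i\le cK/T$, we have $5\sum_i a_i^2\le L$. The bound on $\Prob(G)$ is unchanged. On $G$, if $|S_{\tau-1}|\le5\sum_{i<\tau}a_i^2$, then round $\tau$ offers a stitched trace of length at most $5\sum_{i\le\tau}a_i^2$. Its prefix adds $T-\tau\le5\sum_{i>\tau}a_i^2$ steps, so it is successful. The stored trace is no longer than this one, and by induction all rounds succeed.

\end{document}
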